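# ON THE SOLVABILITY DEFECT OF MIXED VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask how nearly solvable the mixed variational-like inequalities with a given kernel η are. The kernel is assumed to be continuous and skew, and to be strongly monotone and Lipschitz in the sense of Noor. Its solvability defect is the infimum of the relative errors within which all such inequalities can be solved, for Lipschitz operators that are both strongly monotone and strongly η-monotone, and closed convex terms with bounded domain. We prove that the defect vanishes only for linear kernels. Fix the constants of the kernel and a sufficiently small D > 0. In ℝⁿ, the infimum of the defects of kernels at distance at least D from the linear ones is (2λ + o(1))D/ln n, where λ = 0.6627… is the Laplace limit. In an infinite-dimensional Hilbert space, this infimum is zero. The proof determines the leading constant in the logarithmic estimate for the distance from a zero-linear map on Euclidean space to the linear maps. We also analyze an iterative algorithm for approximate solutions.

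**Key words:** Variational-Like Inequalities, Auxiliary Principle, Approximate Solutions, Zero-Linear Maps, Kalton-Peck Map.

**AMS (MOS) subject classifications:** 49J40, 47J20, 46B07, 39B82.

## 1. Introduction

A basic fact about variational inequalities is that a strongly monotone Lipschitz operator and a closed convex function always determine a unique solution. In a variational-like inequality, the increment $v-u$ is replaced by a kernel $\eta(v,u)$; see Parida, Sahoo, and Kumar [15]. Using the auxiliary principle technique of Glowinski, Lions, and Trémolières [8], Noor [14, Theorem 4.1] stated that unique solvability persists for skew, strongly monotone, Lipschitz kernels, subject to one inequality between the constants.

The existence part of that proof takes the solvability of an auxiliary problem for granted, and Example 2.1 below shows that the conclusion can fail. Later existence theorems add hypotheses on the kernel, such as additivity, affinity in one variable, or a concavity condition; see Ansari and Yao [1], Ding and Luo [5], Huang and Deng [10], and Liu, Chen, Ume, and Kang [13]. These are sufficient conditions. They do not say how large the failure is when they are violated.

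We take up this question, adding only continuity to the conditions on the kernel in [14]. We compare the solvability defect $\Delta(\eta)$ with the distance $d(\eta)$ from $\eta$ to the linear kernels; both are defined in Section 2. They vanish together in every Hilbert space. Our main result is that, for kernels on $\mathbb R^n$ with fixed constants $0<\sigma<\delta$,

$$\sup_{\eta\ \text{nonlinear}}\frac{d(\eta)}{\Delta(\eta)}=\frac{\ln n}{2\lambda}+O(\sqrt{\ln n}),\qquad \lambda=\max_{t>0}\frac{t}{\cosh t}=0.6627\ldots \tag{1.1}$$

Thus exact solvability for all data forces linearity, while in high dimension solvability to any fixed accuracy does not even force the kernel to be nearly linear.

The logarithm comes from the theory of twisted Hilbert spaces. It is known from the work of Enflo, Lindenstrauss, and Pisier [6] and Kalton and Peck [12] that an approximately additive homogeneous map on $\mathbb R^n$ is within $O(\ln n)$ times its additivity error of a linear map, and that this order is best possible. See Kalton [11], and also [4, 9] for related constants. Those estimates determine the order of growth. For (1.1) we need the leading constant, with the additivity error measured on all finite sums, and to our knowledge this has not been determined before.

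In Section 2, we formulate the problem. In Section 3, we compare the defect with a geometric constant of the kernel and analyze an auxiliary principle algorithm. In Section 4, we prove the sharp approximation theorem and deduce (1.1).

## 2. Preliminaries

Let $H\ne\{0\}$ be a real Hilbert space, and let $\Gamma$ be the set of proper, convex, lower semicontinuous functions $j:H\to\mathbb R\cup\{+\infty\}$. Given $F:H\to H$, $\eta:H\times H\to H$, and $j\in\Gamma$, the *mixed variational-like inequality* asks for $u\in\operatorname{dom}j$ such that

$$\langle Fu,\eta(v,u)\rangle+j(v)-j(u)\ge0\quad\text{for all }v\in H. \tag{2.1}$$

We call $u\in\operatorname{dom}j$ an *$\varepsilon$-solution* if

$$\langle Fu,\eta(v,u)\rangle+j(v)-j(u)\ge-\varepsilon\|Fu\|\,\|v-u\|\quad\text{for all }v\in H. \tag{2.2}$$

Equivalently, (2.1) holds at $u$ after each vector $\eta(v,u)$ is moved by at most $\varepsilon\|v-u\|$.

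**Special Cases: I.** For $F=T+A$, problem (2.1) is problem (2.3) of [14].

**II.** If $\eta(v,u)=L(v-u)$ with $L$ bounded and linear, we call $\eta$ *linear*. Then (2.1) is an ordinary mixed variational inequality for $L^*F$.

**Definition 2.1:** For $0<\sigma\le\delta$, the class $\mathcal K(H,\sigma,\delta)$ consists of the continuous maps $\eta:H\times H\to H$ such that, for all $u,v$,

$$\eta(v,u)=-\eta(u,v),\qquad\langle\eta(v,u),v-u\rangle\ge\sigma\|v-u\|^2,\qquad\|\eta(v,u)\|\le\delta\|v-u\|.$$

**Definition 2.2:** Let $\eta\in\mathcal K(H,\sigma,\delta)$. An operator $F$ is *regular* if it is strongly monotone, Lipschitz continuous with some constant $\beta$, and satisfies, for some $\mu>0$,

$$\langle Fu-Fv,\eta(u,v)\rangle\ge\mu\|u-v\|^2\quad\text{for all }u,v\in H.$$

The *solvability defect* $\Delta(\eta)$ is the infimum of all $\varepsilon\ge0$ such that (2.1) has an $\varepsilon$-solution for every regular $F$ and every $j\in\Gamma$ with bounded domain.

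**Remark 2.1:** Put $\kappa=\sqrt{1-2\sigma+\delta^2}$, so that $\|\eta(v,u)-(v-u)\|\le\kappa\|v-u\|$. In [14, Theorem 4.1], $T$ is $\alpha$-strongly monotone and $\beta_0$-Lipschitz, $A$ is $\gamma$-Lipschitz, and $\beta_0\kappa+\gamma\delta<\alpha$. This forces $\kappa<1$. It also forces $\gamma<\alpha$, because $\gamma(1-\kappa)\le\gamma\delta<\alpha(1-\kappa)$. Hence $T+A$ is regular, with $\mu=\alpha-\beta_0\kappa-\gamma\delta$.

Our lower bounds for $\Delta$ use only the operators $Fu=k(u-u_0)$, $k>0$, which satisfy the hypotheses of [14] whenever $\kappa<1$. So for $\kappa<1$, all our results remain true if $\Delta$ is defined using only the operators of [14].

**Example 2.1:** Let $H=\mathbb R$, $Fu=u$, $j(v)=-v$, and $\eta(v,u)=g(v-u)$, where $g(h)=h+\frac1{10}\sin h$. We may take $\sigma=0.9$ and $\delta=1.1$, so $\kappa<1$. Problem (2.1) requires $u\,g(h)\ge h$ for all $h$. Both sides are odd in $h$, so they must be equal, which is impossible.

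**Definition 2.3:** Let $\eta$ be any map with $\|\eta(v,u)\|\le\delta\|v-u\|$. Its *distance from the linear kernels* is

$$d(\eta)=\inf_L\ \sup_{v\ne u}\frac{\|\eta(v,u)-L(v-u)\|}{\|v-u\|},$$

where $L$ ranges over the bounded linear operators. Its *barycentric constant* $\omega(\eta)$ is the least $\omega\ge0$ such that, for all finite families,

$$\Big\|\sum_i\nu_i\eta(v_i,u)\Big\|\le\omega\sum_i\nu_i\|v_i-u\|\quad\text{whenever }\nu_i\ge0,\ \sum_i\nu_i(v_i-u)=0. \tag{2.3}$$

Both numbers are at most $\delta$.

A map $G:H\to H$ is *homogeneous* if $G(sx)=sGx$ for all real $s$. When $\|G\|:=\sup_{\|x\|=1}\|Gx\|$ is finite, we write $d(G)$ and $\omega(G)$ for the constants of the kernel $G(v-u)$. Thus $\omega(G)$ is the least constant for which $\|\sum Gx_i\|\le\omega(G)\sum\|x_i\|$ whenever $\sum x_i=0$. In the theory of twisted sums, this is called the zero-linearity constant.

We need the following three lemmas.

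**Lemma 2.1** (see [3]): *Let $F$ be strongly monotone and Lipschitz continuous, and let $j\in\Gamma$. For each $b\in H$, there is a unique $u(b)\in\operatorname{dom}j$ such that*

$$\langle Fu(b)+b,v-u(b)\rangle+j(v)-j(u(b))\ge0\quad\text{for all }v\in H.$$

*The map $b\mapsto u(b)$ is Lipschitz continuous, and it is nonexpansive if $F=I$.*

**Lemma 2.2** [7]: *Let $K\subset\mathbb R^n$ be nonempty, and let $C(v)\subset\mathbb R^n$ be compact for each $v\in K$. If $\operatorname{conv}\{v_1,\dots,v_m\}\subset\bigcup_iC(v_i)$ for all finite families in $K$, then the sets $C(v)$ have a common point.*

**Lemma 2.3:** *Let $\|\eta(v,u)\|\le\delta\|v-u\|$ for all $u,v$, and put $\omega=\omega(\eta)$. For all $u,p\in H$, there is a vector $X_u(p)$, of norm at most $(\delta+\omega)\|p\|$, such that*

$$\langle X_u(p),v-u\rangle\le\langle p,\eta(v,u)\rangle+\omega\|p\|\,\|v-u\|\quad\text{for all }v\in H. \tag{2.4}$$

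**Proof:** Denote the right side of (2.4) by $\psi(v)$, and put

$$s(h)=\inf\Big\{\sum\nu_i\psi(v_i):\ \nu_i\ge0,\ \sum\nu_i(v_i-u)=h\Big\}.$$

Adjoining the point $u-h$ with weight one and using (2.3), we get $s(h)\ge-\psi(u-h)$. Also, $s(h)\le\psi(u+h)\le(\delta+\omega)\|p\|\|h\|$. Hence $s$ is finite and sublinear. By the Hahn-Banach theorem, it dominates a linear functional. This functional has norm at most $(\delta+\omega)\|p\|$, and we let $X_u(p)$ represent it. □

## 3. Auxiliary Principle Technique

Throughout this section, $\eta\in\mathcal K(H,\sigma,\delta)$, $\omega=\omega(\eta)$, and $\Delta=\Delta(\eta)$. We fix a choice of the vectors $X_u(p)$. We first compare $\Delta$ and $\omega$ by estimates that do not involve the dimension.

**Theorem 3.1:** (a) *If $\Delta<\sigma$, then $\omega\le\Delta(\delta+\Delta)/(\sigma-\Delta)$.*

(b) *If $H$ is finite-dimensional, then*

$$\omega\Big(1-\frac{2\omega^2}{\sigma^2}\Big)\le\Delta\le\omega. \tag{3.1}$$

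**Proof:** (a) Let $\Delta<\varepsilon<\sigma$, and fix $u_0,q\in H$. For $k\ge1$, put $F_ku=k(u-u_0)$. Let $j_k$ equal $-\langle q,\cdot\rangle$ on the closed ball of radius $k$ about $u_0$, and $+\infty$ elsewhere. Since $F_k$ is regular, there is an $\varepsilon$-solution $u_k$. With $p_k=F_ku_k$, we have

$$\langle p_k,\eta(v,u_k)\rangle\ge\langle q,v-u_k\rangle-\varepsilon\|p_k\|\|v-u_k\|\quad\text{for }\|v-u_0\|\le k.$$

Taking $v=u_0$ gives $(\sigma-\varepsilon)\|p_k\|^2\le\langle q,p_k\rangle$. So $\{p_k\}$ is bounded and $u_k\to u_0$. Along a subsequence, $p_k\to p$ weakly and $\|p_k\|\to b\ge\|p\|$. By the continuity of $\eta$,

$$\langle p,\eta(v,u_0)\rangle\ge\langle q,v-u_0\rangle-\varepsilon b\|v-u_0\|\quad\text{for all }v\in H. \tag{3.2}$$

Moreover,

$$(\sigma-\varepsilon)b^2\le\langle q,p\rangle,\qquad\|q\|\le(\delta+\varepsilon)b, \tag{3.3}$$

where the second inequality comes from (3.2) with $v=u_0+q$.

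Now let $\nu_i\ge0$ and $\sum\nu_i(v_i-u_0)=0$. Put $w=\sum\nu_i\eta(v_i,u_0)$ and $\ell=\sum\nu_i\|v_i-u_0\|$, and suppose $w\ne0$. For every choice of $q$, inequality (3.2) gives

$$-\langle p,w\rangle\le\varepsilon b\ell. \tag{3.4}$$

Choose $q=-w$. By (3.3), $b>0$ and $-\langle p,w\rangle\ge\frac{\sigma-\varepsilon}{\delta+\varepsilon}\,b\|w\|$. Hence $\|w\|\le\varepsilon\ell(\delta+\varepsilon)/(\sigma-\varepsilon)$. Letting $\varepsilon\downarrow\Delta$ proves (a).

(b) Let $F$ be continuous, and let $j\in\Gamma$ have bounded domain. For $v\in\operatorname{dom}j$, the set

$$C(v)=\{u:\ j(u)\le j(v)+\langle Fu,\eta(v,u)\rangle+\omega\|Fu\|\|v-u\|\}$$

is compact. If $u=\sum\nu_iv_i$ is a convex combination of points of $\operatorname{dom}j$, then (2.3) and the convexity of $j$ show that the weighted mean of the right sides is at least $j(u)$. Thus $u\in C(v_i)$ for some $i$. Lemma 2.2 now gives an $\omega$-solution, and so $\Delta\le\omega$.

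For the lower bound, we may assume $\Delta<\omega<\sigma/\sqrt2$. Take $\Delta<\varepsilon<\omega$ and repeat the construction in (a), this time with $q=-X_{u_0}(w)$. In finite dimension, $b=\|p\|$. Combining (3.2) with (2.4) for the vector $w$, we obtain

$$\langle p+w,\eta(v,u_0)\rangle\ge-\omega(\|p\|+\|w\|)\|v-u_0\|.$$

The choice $v=u_0-(p+w)$ gives $\sigma\|p+w\|\le\omega(\|p\|+\|w\|)$. In particular, $p\ne0$. If $\vartheta$ is the angle between $p$ and $-w$, then

$$\|p+w\|^2\ge\tfrac12(1-\cos\vartheta)(\|p\|+\|w\|)^2,$$

so $\cos\vartheta\ge1-2\omega^2/\sigma^2$. By (3.4), $(1-2\omega^2/\sigma^2)\|w\|\le\varepsilon\ell$. Take the supremum over all families and let $\varepsilon\downarrow\Delta$. □

Next we use skewness to show that the base point $u$ matters only up to an error of order $\omega$.

**Lemma 3.1:** (a) *For all $u,u',p,p'\in H$,*

$$\|X_u(p)-X_{u'}(p')\|\le\delta\|p-p'\|+7\omega(\|p\|+\|p'\|).$$

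(b) *There is a continuous homogeneous map $G$ with $\|G\|\le\delta$, $\omega(G)\le\omega$, and*

$$\|\eta(v,u)-G(v-u)\|\le8\omega\|v-u\|\quad\text{for all }u,v\in H.$$

**Proof:** Adding (2.4) for $p$ and for $-p'$ gives

$$\|X_u(p)+X_u(-p')\|\le\delta\|p-p'\|+\omega(\|p\|+\|p'\|). \tag{3.5}$$

Adding (2.4) to the same inequality with $u$ and $v$ interchanged gives

$$\langle X_u(p)-X_v(p),v-u\rangle\le2\omega\|p\|\|v-u\|.$$

Put $v=sh$, where $\|h\|=1$ and $s\to\infty$. Since $X_v(p)$ stays bounded,

$$\langle X_u(p)-X_v(p),h\rangle\le2\omega\|p\|+o(1).$$

The same holds with $(u',-p)$ in place of $(u,p)$. We add these two estimates and use $\|X_v(p)+X_v(-p)\|\le2\omega\|p\|$, which is a case of (3.5). Since $h$ is arbitrary,

$$\|X_u(p)+X_{u'}(-p)\|\le6\omega\|p\|. \tag{3.6}$$

Part (a) follows from (3.5) and from (3.6) applied to $X_{u'}(p')+X_u(-p')$.

For (b), put $Gh=\frac12[\eta(h,0)-\eta(-h,0)]$ on the unit sphere, and extend $G$ homogeneously. If nonzero vectors $x_i$ have sum zero, apply (2.3) at $u=0$ with weights $\|x_i\|$, first to the points $x_i/\|x_i\|$ and then to their negatives. This gives $\omega(G)\le\omega$.

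Suppose $v-u=sh$ and $v'-u'=h$, where $s>0$ and $\|h\|=1$. By (2.4) and (3.6), for every $p$,

$$\langle p,s^{-1}\eta(v,u)-\eta(v',u')\rangle\ge\langle X_u(p)+X_{u'}(-p),h\rangle-2\omega\|p\|\ge-8\omega\|p\|.$$

Hence $\|s^{-1}\eta(v,u)-\eta(v',u')\|\le8\omega$. Averaging over $(v',u')=(h,0)$ and $(v',u')=(0,-h)$ completes the proof. □

The vectors $X_u(p)$ also yield an auxiliary problem that is always solvable. Let $F$ be regular, and put

$$\Phi u=X_u(Fu),\qquad\chi=\delta\beta/\mu\ge1,\qquad\rho=1/(8\chi^2\mu).$$

**Algorithm 3.1:**

(a) Choose $u_0\in H$.

(b) Given $u_k$, let $u_{k+1}$ be the unique solution $w$ of

$$\langle w-u_k+\rho\Phi u_k,v-w\rangle+\rho j(v)-\rho j(w)\ge0\quad\text{for all }v\in H. \tag{3.7}$$

(c) Put $s_k=\|u_{k+1}-u_k\|$ and $r_k=\|Fu_k\|+\|Fu_{k+1}\|$. If $\mu s_k\le7\omega r_k$, return $u_{k+1}$. Otherwise, increase $k$ by one and repeat (b).

**Theorem 3.2:** *Let $F$ be regular and $j\in\Gamma$, with no restriction on $\dim H$ or $\operatorname{dom}j$. Then (2.1) has a $300\chi^2\omega$-solution. If $\omega\le\mu/(14\beta)$, then Algorithm 3.1 either returns such a point or converges strongly to an exact solution.*

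**Proof:** If $\omega>\mu/(14\beta)$, then $300\chi^2\omega>2\delta$. The point given by Lemma 2.1 for the operator $\delta F$ and $b=0$ is a $2\delta$-solution, which suffices.

Let $\omega\le\mu/(14\beta)$. By Lemma 3.1(a), (2.4), and skewness,

$$\|\Phi u_{k+1}-\Phi u_k\|\le\chi\mu s_k+7\omega r_k,\qquad\langle\Phi u_{k+1}-\Phi u_k,u_{k+1}-u_k\rangle\ge\mu s_k^2-\omega r_ks_k. \tag{3.8}$$

From (3.7), (3.8), and (2.4), the point $u=u_{k+1}$ satisfies

$$\langle Fu,\eta(v,u)\rangle+j(v)-j(u)\ge-(9\chi^2\mu s_k+8\omega r_k)\|v-u\|\quad\text{for all }v\in H. \tag{3.9}$$

Suppose the algorithm stops at step $k$. Then $r_k\le2\|Fu\|+\beta s_k\le2\|Fu\|+r_k/2$, so $r_k\le4\|Fu\|$. The factor in parentheses in (3.9) is therefore at most $71\chi^2\omega r_k\le284\chi^2\omega\|Fu\|$.

Suppose it never stops. Then $7\omega r_k<\mu s_k$ for all $k$. By (3.8) and the nonexpansiveness in Lemma 2.1,

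$$s_{k+1}^2\le(1-\rho\mu+4\rho^2\chi^2\mu^2)s_k^2=\Big(1-\frac1{16\chi^2}\Big)s_k^2.$$

Hence $\{u_k\}$ converges strongly, and the factor in (3.9) tends to zero. Since $F$ and $\eta$ are continuous and $j$ is lower semicontinuous, the limit solves (2.1). □

**Theorem 3.3:** *For $\eta\in\mathcal K(H,\sigma,\delta)$, the following are equivalent:*

(i) *Problem (2.1) has a solution for every regular $F$ and every $j\in\Gamma$.*

(ii) *$\Delta(\eta)=0$.*

(iii) *The kernel $\eta$ is linear.*

**Proof:** Clearly (i) implies (ii). If (ii) holds, then $\omega=0$ by Theorem 3.1(a). Lemma 3.1(b) gives $\eta(v,u)=G(v-u)$ with $\omega(G)=0$. Thus $G$ is additive, homogeneous, and bounded, which is (iii). Finally, (iii) gives $\omega=0$, and (i) follows from Theorem 3.2. □

## 4. Random Sums Technique

In this section, we find how large $d$ can be in comparison with $\omega$. Comparing sums of geometrically increasing length is the idea behind the logarithmic estimate of [6]. To obtain the exact leading constant, we put all the lengths into one pair of random vectors, with weights chosen so that the intermediate lengths cancel.

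**Theorem 4.1:** *There is an absolute constant $C$ such that, for $n\ge2$, every continuous homogeneous map $G:\mathbb R^n\to\mathbb R^n$ satisfies*

$$d(G)\le\Big(\frac{\ln n}{2\lambda}+C\sqrt{\ln n}\Big)\omega(G).$$

**Proof:** (a) *Reduction.* The infimum defining $d=d(G)$ is attained, and subtracting a linear map does not change $\omega(G)$. So we may assume $\|G\|=d>0$.

Let $\Omega$ be the compact set of pairs of unit vectors $(x,y)$ with $\langle Gx,y\rangle=d$. Then zero lies in the convex hull of $\{yx^{\mathsf T}:(x,y)\in\Omega\}$. Otherwise, separation would give a linear map $L$ with $\langle Lx,y\rangle>0$ on $\Omega$, and by compactness $\|G-sL\|<d$ for small $s>0$. Hence there is a random pair $(x,y)$ of unit vectors, taking finitely many values, such that

$$\langle Gx,y\rangle=d,\qquad\mathbb E\,yx^{\mathsf T}=0. \tag{4.1}$$

Fix $z>\omega(G)$. There is a Borel map $X:\mathbb R^n\to\mathbb R^n$ of linear growth with

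$$|\langle Gh,p\rangle-\langle h,Xp\rangle|\le z\|h\|\|p\|\quad\text{for all }h,p. \tag{4.2}$$

Indeed, Lemma 2.3 and the oddness of $G$ give, for each $p$, a vector satisfying (4.2) with constant $\omega(G)$. Choose these vectors on a sufficiently fine finite net of the sphere. Extend to the sphere by taking the first nearest net point, and then to $\mathbb R^n$ by positive homogeneity.

(b) *Weights.* Choose $t>0$ with $t/\cosh t=\lambda$. Let $m$ be the least odd positive integer with $e^{2tm}\ge8n\ln n$, and put $N_k=\lceil e^{2tk}\rceil$ for $k\ge0$. Define positive numbers $a_k,b_k$ by

$$a_0=1,\qquad N_ka_kb_k=1,\qquad a_{k+1}=a_k\ \ (k\text{ even}),\qquad b_{k+1}=b_k\ \ (k\text{ odd}).$$

Put $\alpha_k=N_ka_k^2$, so that $N_kb_k^2=1/\alpha_k$. The sequence $\ln\alpha_k+(-1)^kt$ has increments

$$(-1)^k\big(\ln(N_{k+1}/N_k)-2t\big)=O(e^{-2tk}).$$

Hence $\alpha_k=c\,e^{-(-1)^kt}(1+O(e^{-2tk}))$ for an absolute constant $c>0$. It follows that

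$$\sum_{k=0}^m\alpha_k=c\,m\cosh t+O(1),\qquad\sum_{k=0}^m\alpha_k^{-1}=c^{-1}m\cosh t+O(1). \tag{4.3}$$

(c) *Cancellation.* Take disjoint index sets $A_0,\dots,A_m$ with $|A_k|=N_k$. Let $(x_i,y_i)$ be independent copies of $(x,y)$, and let $\xi_i$ be standard normal variables, independent of each other and of these pairs. Put

$$S_k=\sum_{i\in A_k}\xi_ix_i,\qquad R_k=\sum_{i\in A_k}\xi_iy_i,\qquad U=\sum_{k=0}^ma_kS_k,\qquad V=\sum_{k=0}^m(-1)^kb_kR_k.$$

Write $\|U\|_2=(\mathbb E\|U\|^2)^{1/2}$. Then $\|U\|_2^2$ and $\|V\|_2^2$ are the two sums in (4.3).

For even $k$, the vector $U$ is symmetric in the indices of $A_k\cup A_{k+1}$. So $\mathbb E\langle GU,\xi_iy_i\rangle$ has the same value for all these indices. Their coefficients in $V$ add up to

$$N_kb_k-N_{k+1}b_{k+1}=a_k^{-1}-a_{k+1}^{-1}=0.$$

Since $m$ is odd, these pairs exhaust the blocks, and therefore

$$\mathbb E\langle GU,V\rangle=0. \tag{4.4}$$

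Next put $\xi_i'=(-1)^k\xi_i$ for $i\in A_k$. The triples $(\xi_i',x_i,y_i)$ are again independent and identically distributed. For odd $k<m$, the vector $V$ is symmetric in the triples indexed by $A_k\cup A_{k+1}$. So $\mathbb E\langle\xi_i'x_i,XV\rangle$ has the same value for all these indices. The coefficients of the corresponding vectors $\xi_i'x_i$ in $U$ add up to

$$-N_ka_k+N_{k+1}a_{k+1}=-b_k^{-1}+b_{k+1}^{-1}=0.$$

Only the first and last blocks remain:

$$\mathbb E\langle U,XV\rangle=a_0\mathbb E\langle S_0,XV\rangle+a_m\mathbb E\langle S_m,XV\rangle. \tag{4.5}$$

Put $N=N_m$ and $W=S_m+Y$, where $Y$ is a centered Gaussian vector with covariance $(N/n)I$, independent of everything else. Then $\|W\|_2^2=2N$, and $S_m$ may be replaced by $W$ in (4.5). Applying (4.2) to each of the three terms of (4.5), and using (4.4), we obtain

$$a_0\mathbb E\langle GS_0,V\rangle+a_m\mathbb E\langle GW,V\rangle\le z\|V\|_2\big(\|U\|_2+\sqrt{\alpha_0}+\sqrt{2\alpha_m}\big).$$

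By independence, only block $0$ of $V$ contributes to the first term on the left, and only block $m$ to the second. Since $N_0=1$, homogeneity and (4.1) show that the first term equals $d$. Thus, by (4.3),

$$d-N^{-1}\mathbb E\langle GW,R_m\rangle\le z\big(m\cosh t+O(\sqrt m)\big). \tag{4.6}$$

(d) *The last block.* Conditionally on the pairs $(x_i,y_i)$, the vectors $W$ and $R_m$ are centered and jointly Gaussian. The covariance $\Sigma$ of $W$ satisfies $\Sigma\succeq(N/n)I$, and the cross-covariance is $M=\sum_{i\in A_m}y_ix_i^{\mathsf T}$. The vector $R_m-M\Sigma^{-1}W$ is conditionally centered and independent of $W$.

By (4.1), $M$ is a sum of $N$ independent centered matrices of Hilbert-Schmidt norm one. Hence

$$\|M\Sigma^{-1}W\|_2^2=\mathbb E\operatorname{tr}(M\Sigma^{-1}M^{\mathsf T})\le\frac nN\,\mathbb E\|M\|_{\rm HS}^2=n.$$

Since $\|G\|=d$, it follows that

$$\mathbb E\langle GW,R_m\rangle=\mathbb E\langle GW,M\Sigma^{-1}W\rangle\le d\sqrt{2Nn}.$$

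As $N\ge8n\ln n$, inequality (4.6) now gives

$$d\Big(1-\frac1{2\sqrt{\ln n}}\Big)\le z\big(m\cosh t+O(\sqrt m)\big).$$

Finally, $m=(2t)^{-1}\ln(8n\ln n)+O(1)$ and $\cosh t/t=1/\lambda$. Letting $z\downarrow\omega(G)$ completes the proof. □

For the matching example, we truncate the Kalton-Peck map [12] and take the difference of two copies, written in bases that are in random position. The coordinatewise estimate below is the duality inequality of [12], with the constant optimized. The two bases contribute with opposite signs to the trace, while their errors hardly accumulate.

**Theorem 4.2:** *Put $\theta=1/\ln n$, $s=\lfloor n/(\ln n)^3\rfloor$, and $r=\frac12\ln(s/2)$. For all sufficiently large $n$, there is a continuous homogeneous map $G_n$ on $\mathbb R^n$ such that*

$$|\langle G_nx,y\rangle-\langle x,G_ny\rangle|\le\lambda(1+\theta)\|x\|\|y\|\quad\text{for all }x,y, \tag{4.7}$$

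$$r(1-\theta^2)\le d(G_n)\le\|G_n\|\le r(1+\theta). \tag{4.8}$$

*In particular, $\omega(G_n)\le\lambda(1+\theta)$, and $d(G_n)/\omega(G_n)\ge(\ln n)/(2\lambda)-O(\ln\ln n)$.*

**Proof:** Let $\{e_i\}$ be the standard basis, and let $f_i=Qe_i$, where $Q$ is a uniformly distributed orthogonal matrix. Let $P_I$ and $P_J'$ be the orthogonal projections onto the spans of $\{e_i\}_{i\in I}$ and $\{f_i\}_{i\in J}$.

We use a standard net argument. For fixed unit vectors $x,y$, the spherical cap estimate [2, Lemma 2.2] gives

$$\mathbb P(|\langle x,Qy\rangle|>\theta/2)\le2\exp(-n\theta^2/8).$$

The unit sphere of $\mathbb R^s$ has a $\frac14$-net with at most $9^s$ points, and the norm of a bilinear form is at most twice its largest absolute value on a pair of such nets. So the probability that $\|P_IP_J'\|>\theta$ for some $I,J$ of size $s$ is at most

$$2(9en/s)^{2s}\exp(-n\theta^2/8),$$

which tends to zero. Fix $Q$ such that $\|P_IP_J'\|\le\theta$ whenever $|I|,|J|\le s$.

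For $a$ and $b$ in the ranges of two such projections, $\|a+b\|^2\le(1+\theta)(\|a\|^2+\|b\|^2)$. Passing to the adjoint of $(a,b)\mapsto a+b$, we get

$$\|P_Ix\|^2+\|P_J'x\|^2\le(1+\theta)\|x\|^2. \tag{4.9}$$

Let $\varphi(a)=\max\{0,r+\ln a\}$ for $0<a\le1$, and $\varphi(0)=0$. On the unit sphere, define

$$Bx=\sum_i\varphi(|\langle x,e_i\rangle|)\langle x,e_i\rangle e_i,\qquad B'x=\sum_i\varphi(|\langle x,f_i\rangle|)\langle x,f_i\rangle f_i.$$

Extend these maps homogeneously, and put $G_n=B-B'$.

Let $x,y$ be unit vectors. Since $\varphi(a)>0$ only if $a^2>2/s$, the nonzero terms of $Bx$ and $By$ have their indices in one set $I$ with $|I|\le s$. Let $J$ be the corresponding set for $B'$. For $0<a,b\le1$, the definition of $\lambda$ gives

$$ab\,|\varphi(a)-\varphi(b)|\le ab\,|\ln(a/b)|\le\lambda\,ab\cosh\ln(a/b)=\tfrac\lambda2(a^2+b^2).$$

The inequality between the outer terms is trivial if $ab=0$. Summing over $I$ and $J$, we obtain

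$$|\langle G_nx,y\rangle-\langle x,G_ny\rangle|\le\tfrac\lambda2\big(\|P_Ix\|^2+\|P_J'x\|^2+\|P_Iy\|^2+\|P_J'y\|^2\big).$$

Together with (4.9), this proves (4.7). Summing (4.7) over vectors $x_i$ with sum zero gives the bound for $\omega(G_n)$. Since $0\le\varphi\le r$, inequality (4.9) also gives

$$|\langle G_nx,y\rangle|\le r\big(\|P_Ix\|\|P_Iy\|+\|P_J'x\|\|P_J'y\|\big)\le r(1+\theta).$$

It remains to bound $d(G_n)$ from below. We have $\langle Be_i,e_i\rangle=r$ and, for a suitable $J$ with $|J|\le s$, $\langle B'e_i,e_i\rangle\le r\|P_J'e_i\|^2\le r\theta^2$. Thus $\langle G_ne_i,e_i\rangle\ge r(1-\theta^2)$. In the same way, $\langle G_nf_i,f_i\rangle\le-r(1-\theta^2)$. A linear map $L$ has the same trace in both bases, so

$$2n\|G_n-L\|\ge\sum_i\langle(G_n-L)e_i,e_i\rangle-\sum_i\langle(G_n-L)f_i,f_i\rangle\ge2nr(1-\theta^2).$$

This proves (4.8). The last assertion follows from $r=\frac12\ln n-O(\ln\ln n)$. □

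We now prove the main result.

**Theorem 4.3:** *Fix $0<\sigma<\delta$ and $0<D<(\delta-\sigma)/2$.*

(a) *As $n\to\infty$, with an implied constant depending only on $\sigma$ and $\delta$,*

$$\sup\Big\{\frac{d(\eta)}{\Delta(\eta)}:\ \eta\in\mathcal K(\mathbb R^n,\sigma,\delta)\text{ nonlinear}\Big\}=\frac{\ln n}{2\lambda}+O(\sqrt{\ln n}).$$

(b) *As $n\to\infty$,*

$$\inf\{\Delta(\eta):\ \eta\in\mathcal K(\mathbb R^n,\sigma,\delta),\ d(\eta)\ge D\}=\frac{(2\lambda+o(1))D}{\ln n}.$$

(c) *If $H$ is infinite-dimensional, the corresponding infimum over $\mathcal K(H,\sigma,\delta)$ is zero and is not attained.*

**Proof:** Let $\eta\in\mathcal K(\mathbb R^n,\sigma,\delta)$ be nonlinear. By Theorem 3.3, $\Delta=\Delta(\eta)>0$. By Lemma 3.1(b) and Theorem 4.1,

$$d(\eta)\le\Big(\frac{\ln n}{2\lambda}+C\sqrt{\ln n}+8\Big)\omega(\eta). \tag{4.10}$$

If $\Delta\ge2\lambda\delta/\ln n$, then $d(\eta)/\Delta\le(\ln n)/(2\lambda)$, because $d(\eta)\le\delta$. Otherwise, for large $n$, Theorem 3.1(a) gives $\omega(\eta)=O(1/\ln n)$. Then (3.1) gives $\omega(\eta)\le\Delta\,(1+O((\ln n)^{-2}))$. With (4.10), this proves the upper bound in (a), and hence the lower bound in (b).

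For the opposite bounds, put $c=(\sigma+\delta)/2$, $\tau=D/d(G_n)$, and

$$\eta_n(v,u)=c(v-u)+\tau G_n(v-u).$$

By (4.8), $\tau\|G_n\|\le D/(1-\theta)\le(\delta-\sigma)/2$ for large $n$. Thus $\eta_n\in\mathcal K(\mathbb R^n,\sigma,\delta)$ and $d(\eta_n)=D$. By (3.1) and Theorem 4.2,

$$\Delta(\eta_n)\le\omega(\eta_n)\le\tau\lambda(1+\theta)\le\frac{\lambda D}{r(1-\theta)}=:\varepsilon_n.$$

Since $r(1-\theta)=\frac12\ln n-O(\ln\ln n)$, this completes (a) and (b).

For (c), identify $\mathbb R^n$ with a subspace of $H$, let $P$ be the orthogonal projection onto it, and put

$$\eta(v,u)=c(v-u)+\tau G_n(P(v-u)).$$

Again $\eta\in\mathcal K(H,\sigma,\delta)$ for large $n$. Restricting to the subspace and applying $P$ shows that $d(\eta)\ge D$.

Let $F$ be regular, and let $j\in\Gamma$ have bounded domain. For $b\in\mathbb R^n$, let $u(b)$ be given by Lemma 2.1 for the operator $cF$. The map $b\mapsto\tau G_n(PFu(b))$ is continuous on $\mathbb R^n$ and has bounded range. By Brouwer's theorem, it has a fixed point $b$. For $u=u(b)$, inequality (4.7) gives

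$$\langle Fu,\eta(v,u)\rangle\ge\langle cFu+b,v-u\rangle-\varepsilon_n\|Fu\|\|v-u\|\quad\text{for all }v\in H.$$

Hence $u$ is an $\varepsilon_n$-solution, and $\Delta(\eta)\le\varepsilon_n\to0$. By Theorem 3.3, no kernel with $d(\eta)\ge D$ has defect zero. □

**Remark 4.1:** Algorithm 3.1 requires the vectors $X_u(p)$, which Lemma 2.3 provides only abstractly, and we make no claim about the cost of computing them for a general kernel.

**Remark 4.2:** Our estimates place the second-order term in (1.1) between $-O(\ln\ln n)$ and $O(\sqrt{\ln n})$, and we do not know its true size. It would also be interesting to determine the defect when $j$ is restricted to indicator functions of convex sets. Exact solvability is then unaffected when $\eta(v,u)$ is multiplied by a positive symmetric function of $(u,v)$, so the linear kernels must be replaced by a larger class.
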